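# On the Necessity of Smoothed Functional Estimates in Nonsmooth Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic approximation with expanding truncations is considered for an arbitrary gradient estimate formed from linear differences of noisy function values. Under standard gains, the algorithm is shown to converge for every Lipschitz objective whose only critical point is its minimizer if and only if the mean of the estimate is the gradient of the objective smoothed by a probability density. Among symmetric random directions with independent coordinates, only the Gaussian one has this property. The Kiefer-Wolfowitz, simultaneous perturbation and higher-order estimates all fail on strictly convex objectives. The rates of the higher-order estimates are recovered, even at a nonsmooth minimizer, by extrapolating the outputs of Gaussian runs.

*Keywords:* Nonsmooth stochastic optimization, smoothed functional estimate, simultaneous perturbation, strong consistency, convergence rate.

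## 1. INTRODUCTION

Many problems in simulation, control and learning ask for the minimizer of a function $f:\mathbb R^d\to\mathbb R$ that is known only through noisy values. The usual approach is a gradient recursion in which differences of observed values replace the gradient.

Kiefer and Wolfowitz (1952) introduced the finite-difference (KW) algorithm. Spall (1992) reduced its cost to two observations per step by simultaneous perturbation stochastic approximation (SPSA), and Chen et al. (1999) combined randomized differences with expanding truncations. Random directions with non-Gaussian coordinates are used by Prashanth et al. (2017). Higher-order differences go back to Fabian (1967) and Polyak and Tsybakov (1990); see Akhavan et al. (2023) and Zhang et al. (2026) for recent rates. On smooth objectives all these estimates are consistent, and they are compared by bias, variance and cost.

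The smoothed functional (SF) estimate of Katkovnik and Kulchitsky (1972) is unbiased for the gradient of a convolution of $f$ with a probability density; see also Rubinstein (1981) and Bhatnagar et al. (2012). Chen and Gao (2015) studied its Gaussian version, with vanishing bandwidth and expanding truncations, for continuously differentiable $f$. They raised three questions: the convergence rate, non-additive noise and, above all, nonsmooth objectives.

Smoothing has long been known to be *sufficient* for nonsmooth problems; see Gupal (1977), Ermoliev et al. (1995), Nesterov and Spokoiny (2017) and Wang et al. (2026). These works start from a chosen kernel and do not decide whether one is needed. Indeed, He et al. (2003) report convergence of a form of SPSA on nondifferentiable convex functions. We know of no earlier characterization of the estimates that remain consistent without differentiability.

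This paper gives such a characterization, for gains under which the random fluctuations of the iterates are smaller than the bandwidth. The results are as follows.

1) A linear difference estimate is consistent on the Lipschitz class if and only if it is an SF estimate. Sufficiency follows the Lyapunov approach of Gupal. Necessity is the main contribution.

2) The KW, SPSA and higher-order estimates fail already on convex objectives. So does every symmetric random direction with independent coordinates, except the Gaussian one.

3) Extrapolating the outputs of Gaussian SF runs attains the Polyak-Tsybakov exponent at nondegenerate nonsmooth minimizers.

The noise need not be additive in any of these results.

Section 2 sets up the estimates and the algorithm, and Section 3 proves the characterization. Section 4 applies it to the classical estimates, Section 5 treats the rate, and Section 6 concludes.

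*Notations:* Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. A point is *critical* for a Lipschitz function if its Clarke subdifferential there contains $0$. Once a unit vector $e$ is fixed, we write $x=se+z$ with $z\perp e$, and $u^\perp$ denotes the component of $u$ orthogonal to $e$. The constant $C$ may change from line to line.

## 2. DIFFERENCE SCHEMES AND SMOOTHED FUNCTIONAL ALGORITHMS

The problem is
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ need not be differentiable.

### 2.1 Motivation

For standard Gaussian $\eta$, the mean of $\eta(f(x+b\eta)-f(x))/b$ is an average of gradients of $f$. Suppose instead that $\eta$ consists of two independent random signs, and take
$$f(x)=|x_1+2x_2|+(x_1+2x_2)/5 .$$
If $t=(x_1+2x_2)/b\in(-1,1)$, the mean is $(1/5,\ t+2/5)$. Its component across the valley vanishes at $t=-1/2$, where the mean equals $(1/5,-1/10)$. This vector points in a direction along which $f$ is constant, and it does not shrink with $b$. Thus the whole law of the perturbation matters at a kink.

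A *scheme* is a random family $(u_i,v_i)_{1\le i\le\ell}$ of pairs of vectors in $\mathbb R^d$ such that
$$\sum_iv_i=0,\qquad \mathrm E\sum_iv_iu_i^T=I,\qquad \kappa:=\mathrm ER<\infty,\tag{2}$$
where $R=\sum_i\|v_i\|(1+\|u_i\|^2)$. Its gradient estimate is $b^{-1}\sum_iv_if(x+bu_i)$. The first two conditions say that the estimate ignores constants and is unbiased for linear functions.

In terms of the vector measure $\mu=\mathrm E\sum_iv_i\delta_{u_i}$, the mean of the estimate is
$$T_bf(x)=\frac1b\int f(x+bu)\,\mu(\mathrm du).\tag{3}$$
If $f$ is $L$-Lipschitz, then
$$\|T_bf\|\le\kappa L,\qquad \operatorname{Lip}(T_bf)\le\kappa L/b.\tag{4}$$

A function $\rho\in L^1(\mathbb R^d)$ is a *kernel* of the scheme if
$$\mu=-\nabla\rho\tag{5}$$
as distributions. The scheme is an *SF scheme* if it has a nonnegative kernel. The one-sided Gaussian scheme $\{(\eta,\eta),(0,-\eta)\}$ and the two-sided scheme $\{(\eta,\eta/2),(-\eta,-\eta/2)\}$ both have the Gaussian density as kernel.

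### 2.2 Algorithm with Expanding Truncations

Let $(\mathscr F_k)$ be a filtration. At step $k$, draw a copy $(u_{k,i},v_{k,i})_i$ of the scheme independently of $\mathscr F_k$, and form the $\mathscr F_{k+1}$-measurable estimate
$$y_{k+1}=\frac1{b_k}\sum_iv_{k,i}\big(f(x_k+b_ku_{k,i})+\epsilon_{k+1,i}\big),\tag{6}$$
where the $\epsilon_{k+1,i}$ are observation errors. Given points $x_0,x^*$ and bounds $M_j\uparrow\infty$, the recursion of Chen (2002) is
$$x_{k+1}=\begin{cases}x_k-a_ky_{k+1},&\|x_k-a_ky_{k+1}\|\le M_{\sigma_k},\\ x^*,&\text{otherwise},\end{cases}\tag{7}$$
where $\sigma_k$ counts the truncations before step $k$.

### 2.3 Assumptions

Fix $p\ge1$ and deterministic noise levels $\nu_k\ge0$. Put
$$h_k=a_k/b_k,\qquad \tau_k=h_k(1+\nu_k^2/b_k^2).$$

**A1.** The function $f$ is Lipschitz, and its only critical point is its global minimizer $x^0$. Moreover, $f(x^*)<\inf_{\|x\|=c_0}f(x)$ for some $c_0>\|x^*\|$.

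**A2.** $a_k>0$, $\sum_ka_k=\infty$ and $\sum_kh_k\tau_k^p<\infty$.

**A3.** $b_k>0$, $b_k\downarrow0$ and $(b_k-b_{k+1})/a_k\to0$.

**A4.** $\mathrm ER^{2p}<\infty$, and $\zeta_{k+1}=\sum_iv_{k,i}\epsilon_{k+1,i}$ satisfies
$$\mathrm E[\zeta_{k+1}|\mathscr F_k]=0,\qquad \mathrm E[\|\zeta_{k+1}\|^{2p}|\mathscr F_k]\le\nu_k^{2p}.$$

*Remark 1.* Condition A4 allows centered errors whose law depends on the point of observation. If $\mathrm Ev_i=0$ for all $i$, it also allows arbitrary bounded errors independent of the perturbations.

Let $a_k=(k+1)^{-\alpha}$ and $b_k=(k+1)^{-\gamma}$, with $0<\alpha\le1$ and $\gamma>0$. For bounded $\nu_k$, conditions A2 and A3 hold with some $p$ whenever $\alpha>3\gamma$. The exponents $(1,0.2)$ of Chen and Gao (2015) need only $p=1$, and the customary SPSA exponents $(0.602,0.101)$ need $p=2$. If $\nu_k=O(b_k)$, as with exact observations, then $\alpha>\gamma$ suffices.

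## 3. CONVERGENCE

Write $y_{k+1}=T_{b_k}f(x_k)+\xi_{k+1}$, so that $\xi_{k+1}$ is a martingale difference. Four lemmas prepare the theorem. The first detects a kernel from the Fourier transform $\hat\mu(\omega)=\int\mathrm e^{\mathrm i\langle\omega,u\rangle}\mu(\mathrm du)$.

**Lemma 1.** A scheme has a kernel if and only if $\hat\mu(\omega)$ is a complex multiple of $\omega$ for every $\omega$. The kernel is then given by
$$\int\varphi\rho\,\mathrm du=\mathrm E\sum_i\langle u_i,v_i\rangle\int_0^1\varphi(tu_i)\,t^{d-1}\mathrm dt.\tag{8}$$
It has integral one and a finite absolute first moment. For Lipschitz $f$, the function $f_b(x)=\int f(x+bu)\rho(u)\,\mathrm du$ satisfies
$$T_bf(x)=\nabla f_b(x)=\int\nabla f(x+bu)\rho(u)\,\mathrm du.\tag{9}$$

*Proof.* Equation (5) means $\hat\mu=\mathrm i\hat\rho\,\omega$, which gives necessity and uniqueness.

Conversely, let $\hat\mu(\omega)=\mathrm ir(\omega)\omega$. The function $\hat\mu$ has a bounded continuous derivative and vanishes at $0$. Hence $r$ is bounded, and is $C^1$ away from $0$. Define a finite signed measure $\rho$ by the right side of (8). For $\omega\ne0$,
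$$\hat\rho(\omega)=\int_0^1t^{d-1}(-\mathrm i\operatorname{div}\hat\mu)(t\omega)\,\mathrm dt=\int_0^1\frac{\mathrm d}{\mathrm dt}\big[t^dr(t\omega)\big]\mathrm dt=r(\omega).$$
Thus (5) holds. Since $\nabla\rho$ is a finite measure, translations of $\rho$ are continuous in total variation, so $\rho$ has a density. Its first moment is finite by (2) and (8).

Mollifying and cutting off $f$ in (5) gives (9). Taking $f$ linear gives $\int\rho=1$. ∎

**Lemma 2.** Assume A2-A4 and let $f$ be $L$-Lipschitz. Let $(\gamma_k)$ be either $(a_k)$ or $(h_k)$. For $\mathscr F_k$-measurable vectors $g_k$ with $\|g_k\|\le C_0$, put
$$Z_{k+1}=\gamma_k\big(\langle g_k,\xi_{k+1}\rangle+C_0h_k\|y_{k+1}\|^2\big).$$
For each $\theta>0$, the probability that
$$h_n\|y_{n+1}\|\le\theta,\qquad\sum_{k=m}^n(Z_{k+1}-\theta\gamma_k)\le\theta\qquad\text{for all }n\ge m\ge K\tag{10}$$
tends to one as $K\to\infty$. The convergence is uniform over such $f$, $g_k$ and noise.

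*Proof.* By A2, $h_k\to0$. Also $\gamma_k\le Ch_k$ and $\sum\gamma_k=\infty$. By (2) and A4,
$$\mathrm E(h_k\|y_{k+1}\|^2)^p+\mathrm E(h_k\|\xi_{k+1}\|^2)^p\le C\tau_k^p.$$

For large $K$, divide the indices $k\ge K$ into consecutive blocks $B$ with $1\le\sum_B\gamma_k\le2$. Let $X_B$ be the largest absolute partial sum of $\gamma_k\langle g_k,\xi_{k+1}\rangle$ in $B$, and let $Y_B=C_0\sum_B\gamma_kh_k\|y_{k+1}\|^2$. As in Benaïm (1999), the Burkholder and Hölder inequalities give
$$\mathrm EX_B^{2p}+\mathrm EY_B^p\le C\sum_Bh_k\tau_k^p.$$
In addition, $\mathrm E(h_k\|y_{k+1}\|)^{2p}\le Ch_k\tau_k^p$.

Outside an event of probability $C_\theta\sum_{k\ge K}h_k\tau_k^p$, therefore, the first bound in (10) holds and $2X_B+Y_B\le\theta/2$ for every block. The interval $[m,n]$ consists of at most two partial blocks and at most $\sum_{k=m}^n\gamma_k$ full blocks. This gives the second bound. ∎

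We next describe an obstruction to convergence. Call a Lipschitz function $f$ *trapping* if there are a unit vector $e$, a vector $q$, constants $r>0$ and $\lambda\in(0,1]$, and a nondecreasing function $S(b)\ge0$ with the following property. For all small $b$ and all $x$ in
$$D_b=\{s\ge S(b),\ \|z\|\le\lambda s\},$$
we have
$$s\le S(b)+rb\ \Longrightarrow\ \langle-e,\,T_bf(x-bq)\rangle\ge r,\tag{11}$$
$$\|z\|\ge\lambda s-rb\ \Longrightarrow\ \|z\|\ge rb\ \text{ and }\ \Big\langle\frac z{\|z\|}-\lambda e,\,T_bf(x-bq)\Big\rangle\ge r.\tag{12}$$
We also call $f$ trapping if (11) holds with $D_b$ replaced by the half-space $\{s\ge S(b)\}$. In either case the mean step points into $D_b$ near its boundary.

**Lemma 3.** Assume A2-A4 and let $f$ be trapping. For any $x_0,x^*$ and $\varepsilon>0$ there is $t>0$ such that algorithm (7), applied to $f(\cdot+te)$, satisfies
$$\mathrm P\{\langle e,x_k\rangle+t\ge-1/2\ \text{ for all }k\}\ge1-\varepsilon.$$

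*Proof.* Put $\tilde x_k=x_k+te+b_kq=s_ke+z_k$. The conditional mean of $y_{k+1}$ is $T_{b_k}f(\tilde x_k-b_kq)$. Without truncation, the successor of $\tilde x_k$ is
$$\tilde x_k^+=\tilde x_k-a_k(y_{k+1}+o_k),\qquad o_k=q(b_k-b_{k+1})/a_k\to0.$$
Define
$$U_k=\frac{S(b_k)-s_k}{b_k},\qquad V_k=\frac{\|z_k\|-\lambda s_k}{b_k},$$
and let $U_k^+,V_k^+$ be the same expressions at $\tilde x_k^+$. Let $W$ stand for either $U$ or $V$. In the half-space case use only $U$.

Take $\theta=r/5$. Suppose that $\tilde x_k\in D_{b_k}$ and $W_k\ge-r$. Then (11), (12) and the inequality
$$\|z+w\|\le\|z\|+\langle z/\|z\|,w\rangle+\|w\|^2/(2\|z\|)$$
give, for large $k$,
$$W_k^+\le W_k-\theta h_k+Z_{k+1}.\tag{13}$$
Here $\gamma_k=h_k$, $C_0=\max(2,1/r)$, and $-g_k$ is the normal vector in (11) or (12). At all other steps put $g_k=0$.

By Lemma 2, choose $K$, independently of $t$, so that (10) holds for both $U$ and $V$ with probability at least $1-\varepsilon/2$. Take $K$ large enough that, for $k\ge K$, (13) applies, $h_k\|o_k\|\le\theta$ and $b_k\|q\|\le1/2$. On this event $|W_k^+-W_k|\le4\theta$ for $k\ge K$.

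The moment bounds on $y_1,\dots,y_K$ do not depend on $t$. Hence some ball independent of $t$ contains $x^*$ and, with probability at least $1-\varepsilon/2$, all of $x_0,\dots,x_K$. Choose $t$ so large that $\langle e,x\rangle+t\ge0$ on this ball, and that $U_k,V_k<-r$ whenever $k\ge K$ and $x_k$ lies in it.

On the intersection of the two events, we prove by induction that $U_n^+,V_n^+\le0$ for $n\ge K$. Suppose this holds at the steps $K\le k<n$. If such a step is truncated, then $W_{k+1}<-r$. Otherwise $W_{k+1}\le W_k^+\le0$, because $b_k$ and $S(b_k)$ are nonincreasing. In particular $\tilde x_k\in D_{b_k}$ for $K\le k\le n$.

Let $m$ be the last index in $[K,n]$ with $W_m<-r$. None of the steps $m,\dots,n-1$ is truncated. By (10) and (13),
$$W_n^+\le W_m+4\theta+\sum_{k=m+1}^n(Z_{k+1}-\theta h_k)\le-r+5\theta=0.$$
This completes the induction. Hence $s_k\ge0$ for $k\ge K$, and the claim follows. ∎

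**Lemma 4.** Every scheme that is not SF admits a coercive trapping function $f$ with exactly one critical point and with
$$\inf_{s\ge-1/2}f>\min f.\tag{14}$$
The function can be chosen strictly convex if there is no kernel, or if the kernel has negative integral over some half-space.

*Proof.* We treat two cases together. In Case I there is no kernel. In Case II the kernel $\rho$ is negative on a set of positive measure. We build a narrow funnel that forces the iterates through a place where the estimated slope has the wrong sign, at every small bandwidth.

*Step 1: a test function.* In Case I, Lemma 1 gives $\omega$ and a real unit vector $e\perp\omega$ with $\langle e,\hat\mu(\omega)\rangle\neq0$. In Case II take any unit vector $e$. Put
$$q_0=\tfrac12\int\|u^\perp\|^2\mu(\mathrm du),\qquad q=q_0^\perp.$$
Replacing $e$ by $-e$ if necessary, assume $\langle e,q_0\rangle\le0$. We construct a smooth $\Phi$ with $\langle e,T_1\Phi(-q)\rangle\le-4$.

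In Case I, a suitable linear combination of $\cos\langle\omega,z\rangle$ and $\sin\langle\omega,z\rangle$ gives the value $-5$. Multiply it by a sufficiently wide cutoff in $z$. The resulting $\Phi$ depends only on $z$ and has compact support in $e^\perp$.

In Case II, choose $0\le g\in C_c^\infty(\mathbb R^d)$ with $\int g(u-q)\rho(u)\,\mathrm du=-5$. Set
$$\Phi(x)=\chi(s/A)\int_{-\infty}^sg(s'e+z)\,\mathrm ds',$$
where $\chi\in C_c^\infty(\mathbb R)$ equals one near $0$. Then $\Phi$ has compact support, and $\partial_s\Phi=g+O(1/A)$ uniformly. For large $A$, (9) gives the required bound, and $\partial_s\Phi\ge-1/2$.

In both cases, continuity gives $r_0,t_0\in(0,1)$ such that
$$\langle e,T_t\Phi(w-tq)\rangle\le-3\qquad(t_0\le t\le1,\ \|w\|\le2r_0).\tag{15}$$
Fix $c>0$ with $c\kappa\operatorname{Lip}\Phi\le r_0/4$ and $c\|\nabla^2\Phi\|_\infty\le1/2$. The remaining parameters are chosen in the order $N$ large, $\delta$ small, $b$ small.

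*Step 2: the funnel.* For $w\in e^\perp$ let $Q_N(w)=N\sqrt{N^2+\|w\|^2}-N^2$. We regard functions on $e^\perp$ as functions on $\mathbb R^d$ independent of $s$. We have $0\preceq\nabla^2Q_N\preceq I$, and $Q_N\to\|w\|^2/2$ in $C^2$ on compact sets. Taylor's formula, (2) and dominated convergence give
$$T_tQ_N(w-tq)\longrightarrow w-tq+tq_0=w+t\langle e,q_0\rangle e\tag{16}$$
as $N\to\infty$, uniformly for $0<t\le1$ and $\|w\|\le r_0$.

Put $H=Q_N+c\Phi$ in Case I and $H=Q_N$ in Case II. For large $N$ the function $H$ is convex. Both $\nabla H(w)$ and $H(w)-\langle w,\nabla H(w)\rangle$ are bounded, say by $L_N$. Define
$$P(x)=\sup_{w\perp e}\Big\{\delta s\big(H(w)-\langle w,\nabla H(w)\rangle\big)+\langle z,\nabla H(w)\rangle\Big\}.$$
This function is convex, $L_N$-Lipschitz in $z$ and $\delta L_N$-Lipschitz in $s$. It satisfies $P\ge N\|z\|-\delta L_N|s|$, and it equals $\delta sH(z/(\delta s))$ for $s>0$. Freezing $s$ in (3) shows that, for $s>0$,
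$$\|T_bP(x-bq)-T_tH(w-tq)\|\le\kappa L_N\delta,\qquad t=\frac b{\delta s},\quad w=\frac z{\delta s}.\tag{17}$$

*Step 3: the objective.* In Case I let $G=0$ and $\bar b=b$. In Case II let $l_j=t_0^j$, put $\bar b=l_j$ for $l_{j+1}<b\le l_j$, and set
$$G=\sum_{j\ge0}\Phi_j,\qquad\Phi_j(x)=l_j\Phi(x/l_j-e/\delta).$$
For small $\delta$, the supports of the $\Phi_j$ are disjoint and lie in $\{s>0\}$. Thus $G$ is bounded, $\operatorname{Lip}G\le\operatorname{Lip}\Phi$, and $\partial_sG\ge-1/2$ almost everywhere. Define
$$f(x)=P(x)+c|s+1|+\delta\sqrt{1+\|x\|^2}+cG(x).\tag{18}$$

For small $\delta$, this function is Lipschitz and coercive, and $\partial_sf\ge c/4$ almost everywhere on $\{s>-1\}$. This proves (14) and excludes critical points in that set. On $\{s<0\}$ the function is strictly convex. Its minimizer is therefore its only critical point. In Case I it is strictly convex everywhere.

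*Step 4: the trapping conditions.* Take $S(b)=\bar b/\delta$ and $\lambda=\delta r_0$. On $D_b$ the variables in (17) satisfy $t\le1$ and $\|w\|\le r_0$. For $s\ge0$ we have $\|T_b|s+1|-e\|\le2\kappa b$. Hence (4), (16) and (17) give
$$T_bf(x-bq)=w+(c+t\langle e,q_0\rangle)e+cJ+\text{error},\tag{19}$$
where $J=T_t\Phi(w-tq)$ in Case I and $J=T_bG(x-bq)$ in Case II. Here $c\|J\|\le r_0/4$. The stated order of choices makes the error arbitrarily small, uniformly on $D_b$.

Suppose that $\|z\|\ge\lambda s-r_0b/2$. Then $\|w\|\ge r_0/2$ and $\|z\|\ge r_0b/2$. The component of (19) along $z/\|z\|$ is at least $r_0/4$, up to the error. The term involving $\lambda$ in (12) is $O(\delta)$ by (4). This proves (12) for small $r$.

Now suppose that $s\le S(b)+r_0b/2$. In Case I, $t\ge t_0$ for small $\delta$, so $\langle e,J\rangle\le-3$ by (15). In Case II, with $\bar b=l_j$,
$$T_b\Phi_j(x-bq)=T_{t'}\Phi(w'-t'q),\qquad t'=b/l_j,\quad w'=x/l_j-e/\delta.$$
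Here $t_0<t'\le1$ and $\|w'\|\le2r_0$, so (15) applies again. For small $\delta$, the Lipschitz function $G-\Phi_j$ vanishes within distance $b(1-t_0)/(2\delta)$ of $x-bq$. Its contribution to $J$ has norm at most
$$\operatorname{Lip}\Phi\int_{\|u\|\ge(1-t_0)/(2\delta)}\|u\|\,|\mu|(\mathrm du)=O(\delta).$$
In both cases (19) yields $\langle e,T_bf(x-bq)\rangle\le-c$. This proves (11) for small $r$.

*Step 5: a half-space of negative mass.* Finally, suppose that $\int_{\langle e,u\rangle>s_0}\rho<0$ for some unit $e$ and some $s_0$. Take $q=s_0e$, $S=0$ and
$$f(x)=|s+1|+\Lambda\max(s,0)+\delta\sqrt{1+\|x\|^2}.$$
This function is coercive and strictly convex, and satisfies (14) for $\delta<1$. For $s\ge0$, (9) gives
$$\langle e,T_bf(x-bq)\rangle=1+\Lambda\int_{\langle e,u\rangle>s_0-s/b}\rho+O(\delta+b).$$
The integral is continuous in $s/b$. For small $r$ and large $\Lambda$, the right side is therefore at most $-1$ whenever $0\le s\le rb$. Hence $f$ is trapping with the half-space $\{s\ge0\}$. ∎

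We can now characterize the consistent schemes.

**Theorem 1.** Assume A2-A4, fix $x_0$ and $x^*$, and let $\{x_k\}$ be generated by (6)-(7).

(i) If the scheme is SF, then for every $f$ satisfying A1, almost surely the truncations cease and $x_k\to x^0$.

(ii) If the scheme is not SF, then for every $\varepsilon>0$ there are $f$ satisfying A1 and $c>0$ such that
$$\mathrm P\{f(x_k)\ge f(x^0)+c\ \text{ for all }k\}\ge1-\varepsilon.$$
This holds for every noise satisfying A4, including zero noise. Up to translation, $f$ depends only on the scheme.

(iii) In (ii), $f$ can be chosen strictly convex if the scheme has no kernel, or if its kernel has negative integral over some half-space.

*Proof.* Parts (ii) and (iii) follow from Lemmas 3 and 4, since a coercive function satisfies the last condition of A1.

For (i), let $Q$ be a compact set not containing $x^0$. Each point of $Q$ has a neighborhood on which $\langle e,\nabla f\rangle\ge2c$ almost everywhere, for some unit $e$ and some $c>0$. This follows by separating $0$ from the Clarke subdifferential and using upper semicontinuity. Since $\rho$ is a probability density, (9) gives $\langle e,T_bf\rangle\ge c$ on a smaller neighborhood for all small $b$. By compactness,
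$$\|T_bf\|^2\ge2c_Q>0\quad\text{on }Q\text{ for all small }b.\tag{20}$$

Let $L_1=\operatorname{Lip}f\int\|u\||\rho(u)|\,\mathrm du$. Then $f_b+L_1b$ is nondecreasing in $b$. Put $W_k=f_{b_k}(x_k)+L_1b_k$, so that $W_k-f(x_k)\to0$. At an untruncated step, (4) and (9) give
$$W_{k+1}\le W_k-a_k\|T_{b_k}f(x_k)\|^2+Z_{k+1},$$
where $\gamma_k=a_k$, $g_k=-T_{b_k}f(x_k)$ and $C_0=\kappa\operatorname{Lip}f$.

Almost surely, for each rational $\theta>0$, (10) holds for some $K$. Fix such a sample path. Then $a_ky_{k+1}\to0$. Moreover, if $x_m,\dots,x_n\in Q$ and these steps are untruncated, then
$$f(x_{n+1})\le f(x_m)-c_Q\sum_{k=m}^na_k+o(1)\tag{21}$$
as $m\to\infty$, uniformly in $n$. Consequently, within a fixed bounded set, sufficiently late untruncated stretches of the path cannot carry $f(x_k)$ upward across a fixed interval lying above $f(x^0)$.

Suppose there were infinitely many truncations. After each late one, the path would travel from $x^*$ to the sphere $\|x\|=c_0$ in small untruncated steps. It would cross upward a fixed interval between $f(x^*)$ and $\inf_{\|x\|=c_0}f$, which is impossible. Hence the truncations cease and the path is bounded.

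By (21) and $\sum a_k=\infty$, the point $x^0$ is a limit point. The absence of upcrossings then gives $f(x_k)\to f(x^0)$, and so $x_k\to x^0$. ∎

*Remark 2.* The function in (ii) cannot always be convex. Let $\rho$ be proportional to $\mathbb 1_{\{\|u\|\le1\}}-2\cdot\mathbb 1_{\{\|u\|\le1/4\}}$, which is the kernel of a combination of two spherical estimates. It changes sign, but its integral along every ray is nonnegative. For convex $f$, the derivative $\langle e,\nabla f\rangle$ is nondecreasing on lines parallel to $e$, so its superlevel sets on these lines are rays. A local lower bound on $\langle e,\nabla f\rangle$ therefore passes to $\langle e,T_bf\rangle$. Thus (20), and with it the conclusion of (i), holds for convex $f$.

## 4. EXAMPLES

Three families of estimates are examined, under A2-A4.

*Example 1 (random directions).* Let $\eta$ be symmetric with identity covariance, and consider
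$$\frac{\eta\,(f(x+b\eta)-f(x))}b\qquad\text{or}\qquad\frac{\eta\,(f(x+b\eta)-f(x-b\eta))}{2b}.\tag{22}$$

**Corollary 1.** For either estimate in (22), the following are equivalent:

(a) $x_k\to x^0$ almost surely for every $f$ satisfying A1;

(b) the same holds for every convex $f$ satisfying A1;

(c) the law of $\eta$ is rotation invariant.

If the coordinates of $\eta$ are independent, these conditions hold exactly when $\eta$ is standard Gaussian.

*Proof.* If $\phi$ is the characteristic function of $\eta$, then $\hat\mu=-\mathrm i\nabla\phi$. By Lemma 1, a kernel exists exactly when $\phi$ is constant on spheres, which is (c); compare Eaton (1986). That kernel is nonnegative by (8). Theorem 1 now gives the equivalence. The last assertion is Maxwell's theorem: a rotation invariant vector with independent coordinates is Gaussian. ∎

Thus the algorithm of Chen and Gao (2015) remains consistent without differentiability. No other symmetric law with independent coordinates can replace the Gaussian one in it.

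*Example 2 (KW and SPSA).* The gradient of a function of bounded variation does not charge sets of zero $(d-1)$-dimensional Hausdorff measure (Ambrosio et al., 2000, Lemma 3.76). If the $u_i$ take only countably many values, then $\mu$ is atomic and nonzero, so there is no kernel. Every such scheme fails on a strictly convex objective. This covers KW, Bernoulli SPSA and all quantized perturbations.

Continuous perturbation laws do not repair SPSA. Let $\Delta$ have independent symmetric coordinates, and weight the one-sided or two-sided difference along $\Delta$ by $(1/\Delta_j)_j$. Then
$$\hat\mu_j(\omega)=\mathrm i\,\mathrm E\frac{\sin(\omega_j\Delta_j)}{\Delta_j}\prod_{l\ne j}\mathrm E\cos(\omega_l\Delta_l).$$
Define
$$r_j(t)=\frac{\mathrm E[\sin(t\Delta_j)/\Delta_j]}{t\,\mathrm E\cos(t\Delta_j)}=1+\frac{t^2}3\mathrm E\Delta_j^2+o(t^2).$$
A kernel would force $r_1(\omega_1)=r_2(\omega_2)$ for all small nonzero $\omega_1,\omega_2$. This is impossible, since $r_1$ is not constant. Hence Theorem 1(iii) applies to every such law satisfying our moment conditions.

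*Example 3 (higher-order differences).* Suppose that the $u_i$ are bounded and that $T_1f=\nabla f$ for all cubic polynomials. This holds for the higher-order schemes of Fabian (1967) and Polyak and Tsybakov (1990). If a kernel exists, it has compact support by (8). Testing with $\langle e,x\rangle^3$ gives
$$0=\int\langle e,u\rangle^2\rho\,\mathrm du=2\int_0^\infty t\Big(\int_{|\langle e,u\rangle|>t}\rho\,\mathrm du\Big)\mathrm dt.$$
The inner integral tends to one as $t\downarrow0$, so it is negative for some $t$. Some half-space therefore has negative mass. Whether or not there is a kernel, the scheme fails on a strictly convex objective.

## 5. CONVERGENCE RATE

By Example 3, removing the second-order bias from the gradient estimate destroys consistency. The bias can instead be removed from the outputs. This is Richardson extrapolation, which Bach (2021) applied to the deterministic smoothing of polyhedral terms. We use the composite structure studied by Shapiro (2003).

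**A5.** The function $f$ is $m$-strongly convex, and $|f(x)-f(\bar x)|\le L(1+\|x\|+\|\bar x\|)\|x-\bar x\|$. For some $\beta>2$, near its minimizer $x^0$,
$$f(x)=g(x)+\psi(\Gamma(x))+O(\|x-x^0\|^\beta).$$
Here $g$ and $\Gamma$ are $C^\infty$, $\nabla g(x^0)=0$, $\Gamma(x^0)=0$, and $D\Gamma(x^0)$ is onto. The function $\psi$ is finite, convex, positively homogeneous, and positive away from $0$.

The local form holds for $\beta$-Hölder smooth functions, with no $\psi$ term. It also holds for a maximum of such functions $f_0,\dots,f_j$, all active at $x^0$, whose gradients there are affinely independent and have a vanishing convex combination with positive weights $\lambda_i$. To see this, replace the $f_i$ by Taylor polynomials and take
$$g=\sum_i\lambda_if_i,\qquad\Gamma_i=f_i-f_0,\qquad\psi(w)=\max(0,w_1,\dots,w_j)-\sum_{i\ge1}\lambda_iw_i.$$

**Lemma 5.** Under A5, the minimizer $x(b)$ of $f_b=\mathrm Ef(\cdot+b\eta)$, with $\eta$ standard Gaussian, satisfies
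$$x(b)=x^0+bz(b)+O(b^{\beta-1}),$$
where $z$ is $C^\infty$ near $b=0$.

*Proof.* Take $x^0=0$ and orthogonal coordinates $x=(x',x'')$ with $x'\in\ker D\Gamma(0)$. Absorbing an invertible matrix into $\psi$, assume $\Gamma(x)=x''+O(\|x\|^2)$. Quadratic growth of $f$ along $\{\Gamma=0\}$ shows that $\nabla^2_{x'}g(0)$ is positive definite.

Cut off $g$ and $\Gamma-x''$ outside a small ball. Then $\Theta(x)=(x',\Gamma(x))$ is a diffeomorphism equal to the identity outside a compact set. The function $\tilde f=g+\psi\circ\Gamma$ satisfies $|f-\tilde f|\le C\|x\|^\beta$ everywhere. Hence, for bounded $z$,
$$\|\nabla f_b(bz)-\nabla\tilde f_b(bz)\|\le Cb^{\beta-1}.\tag{23}$$

Let $\varphi$ be the Gaussian density and $\Psi_b(w)=\Theta^{-1}(bw)/b$. A change of variables writes $F(b,z)=(\tilde f_b(bz)-g(0))/b$ as
$$F(b,z)=\frac{\mathrm Eg(b(z+\eta))-g(0)}b+\int\psi(w'')\,\varphi(\Psi_b(w)-z)\det D\Psi_b(w)\,\mathrm dw.$$
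The map $\Psi_b(w)$ is smooth across $b=0$, its derivatives grow polynomially in $w$, and $\|\Psi_b(w)\|\ge\|w\|/C$. So $F$ is smooth across $b=0$. With $Y=z+\eta$, dominated convergence in the definition of $F$ gives
$$F(0,z)=\bar\psi(z''):=\mathrm E\psi(Y''),$$
$$\partial_bF(0,z)=\tfrac12\mathrm E\big[\nabla^2g(0)[Y,Y]+\langle\nabla\psi(Y''),D^2\Gamma(0)[Y,Y]\rangle\big].$$

The function $\bar\psi$ is coercive. Its Hessian is positive definite, because $\varphi>0$ and $\psi$ is not affine along any direction. Let $z_0''$ be its minimizer, so that $\mathrm E\nabla\psi(z_0''+\eta'')=0$. At $z''=z_0''$, the function $\partial_bF(0,z)$ is therefore quadratic in $z'$, with Hessian $\nabla_{x'}^2g(0)$.

It follows that the smooth system
$$b^{-1}\nabla_{z'}F=0,\qquad\nabla_{z''}F=0$$
has a solution at $b=0$ with a block triangular, invertible Jacobian. The implicit function theorem gives a smooth $z(b)$ with $\nabla\tilde f_b(bz(b))=0$. Now apply (23) and the $m$-strong convexity of $f_b$. ∎

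**Theorem 2.** Assume A5, and A4 with $p=1$ and a constant noise level. Put $J=\lceil\beta-1\rceil$ and $b=n^{-1/(2\beta)}$. For $1\le j\le J$, let $x_n^{(j)}$ be the result of $n$ untruncated Gaussian SF steps from $x_0$, with constant bandwidth $jb$ and gains $a_k=a/(k+1)$, where $2ma>1$. Then
$$\hat x_n=\sum_{j=1}^J(-1)^{j-1}\binom Jjx_n^{(j)}$$
uses $2Jn$ observations and satisfies
$$\mathrm E\|\hat x_n-x^0\|^2=O\big(n^{-(\beta-1)/\beta}\big).$$

*Proof.* Let $E_k=\mathrm E\|x_k^{(j)}-x(jb)\|^2$. The estimate is unbiased for the gradient of the $m$-strongly convex function $f_{jb}$. By A4 and A5,
$$E_{k+1}\le(1-2ma_k+Ca_k^2)E_k+Ca_k^2/b^2,$$
with $C$ independent of $n$. Since $2ma>1$, iteration gives $E_n\le C/(nb^2)$.

The weights in $\hat x_n$ recover the value at $0$ of every polynomial of degree less than $J$. By Lemma 5, the same combination of the points $x(jb)$ equals $x^0+O(b^{\beta-1})$. The mean square error is thus $O(b^{2\beta-2}+1/(nb^2))$, as claimed. ∎

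The exponent $(\beta-1)/\beta$ is the minimax exponent for strongly convex $\beta$-smooth objectives (Polyak and Tsybakov, 1990). Here it is attained at a kink, with no knowledge of $\psi$ or $\Gamma$. The constant depends on $f$.

## 6. CONCLUSION

Under A2-A4, the SF estimates are exactly the linear difference estimates that are strongly consistent on the Lipschitz class A1. The classical alternatives can stall above the minimum of a strictly convex function, even with exact observations. The Gaussian law is singled out among symmetric directions with independent coordinates. Extrapolation of its outputs recovers the higher-order rates at nondegenerate kinks.

Two questions are not settled here. Theorem 1(iii) and Remark 2 do not identify all signed kernels that are consistent on convex objectives. Also, the theorem makes no claim for gains outside A2, under which the fluctuations of the iterates may exceed the bandwidth.
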